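\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\erf}{erf}

\title{Capacity of treelike sign perceptron networks with one hidden layer -- upper bounds by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic showed that the replica symmetric prediction $\hat c(d)$ is an upper bound on the memory capacity of a treelike committee machine with any odd number $d$ of hidden \emph{sign} perceptrons. His argument rests on Gordon's Gaussian comparison theorem and on concentration of measure. We give an elementary proof that needs neither. After a generic shift of the thresholds, the solution of smallest norm is determined by its tight constraints, and each tight constraint belongs to a deciding vote. Counting sets of deciding votes gives an explicit bound on the probability of memorization in every dimension. This bound implies Stojnic's theorem for all odd $d$, with an exponential rate and with strict inequality for $d\ge3$. It also holds for sign-symmetric data that are not Gaussian.

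\medskip\noindent\textbf{Index Terms: Committee machines; Capacity; First moment method.}
\end{abstract}

\section{Introduction}

A perceptron with $n$ inputs can memorize about $2n$ random patterns, and a short counting argument explains why \cite{Cover,Wendel}. For a majority vote of perceptrons, the direct extension of that argument \cite{MD} is wasteful, and sharper bounds have come from comparison inequalities for Gaussian processes \cite{S1,S2}. We show that counting is enough to prove the main theorem of \cite{S1}, provided that one counts only solutions of smallest norm.

\subsection{Model, setup, and earlier work}

Throughout, $d=2k-1$ is a fixed odd number, $r=k-1$, and $n=d\delta$. The coordinates of $\R^n$ are split into $d$ blocks of size $\delta$. The patterns $x_1,\dots,x_m\in\R^n$ are the rows of a matrix $X$. Let $u_{ij}\in\R^n$ be the vector that equals $x_i$ on block $j$ and vanishes elsewhere. The \emph{treelike committee machine} (TCM) with weights $z\in\R^n$ responds to $x_i$ with
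\begin{equation}\label{eq:net}
 \sign\Big(\sum_{j=1}^d\sign\ip{u_{ij}}{z}\Big).
\end{equation}

\noindent\textbf{Memory capacity:} We call $X$ \emph{memorizable} if some $z$ makes \eqref{eq:net} equal to $1$ for every $i$. Given an infinite sequence of patterns in $\R^n$, let $C_n$ be the supremum of those $m$ for which the first $m$ patterns are memorizable. The $n$-scaled capacity is
\[
 c(d)=\limsup_{n\to\infty}C_n/n .
\]

\noindent\textbf{Structural assumptions:} Each block of $z$ is nonzero, as in \cite{S1}, where the blocks are scaled to unit norm. The value of $\sign0$ may be any of $-1,0,1$.

\medskip
\noindent\textbf{Data assumptions:} The entries of $X$ are independent standard normals. By symmetry, nothing is lost by taking all labels equal to $1$.

\medskip
\noindent\textbf{Relevant prior work:} The value $c(1)=2$ is classical \cite{Cover,Wendel}. Four further lines of work bear on this paper.

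\underline{\emph{Combinatorial geometry:}} Mitchison and Durbin \cite{MD} multiply the numbers of dichotomies available to the hidden units. Their bound has order $\log d$, but it is too large to imply the theorem of \cite{S1} at $d=3$ and $d=5$ (Table~\ref{tab}).

\underline{\emph{Replica methods:}} The nonrigorous replica symmetric calculation of \cite{BHS,EKTVZ} predicts a capacity that can be written, in the notation of \cite{S1}, as
\begin{equation}\label{eq:chat}
 \hat c(d)=\bigg(2^{-d}\sum_{l=1}^{k}\binom{d}{k-l}\varphi_1(l;d)\bigg)^{-1}.
\end{equation}
Here $\varphi_1(l;d)$ is the expected sum of the $l$ smallest among the squares of $r+l$ independent standard normals.

\underline{\emph{Gaussian comparison:}} Stojnic \cite[Theorem~2]{S1} established $\hat c(d)$ as an upper bound by random duality theory (RDT). He writes memorization as a min--max problem, applies Gordon's theorem \cite{Gordon} to the $d$ blocks, and evaluates the resulting random dual using concentration. A comparison theorem for sums of independent Gaussian bilinear forms was later developed in \cite{ABGVH}. In \cite{S2} Stojnic uses a partially lifted version of RDT to get bounds that are numerically better than $\hat c(d)$, and also better than ours.

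\underline{\emph{Extremal solutions:}} Restricting a first moment to locally extremal solutions is an idea from random satisfiability \cite{DB,KKKS}. Its link with the sensitivity of the constraints is made explicit in \cite{CDD}. Classifying the chambers of a hyperplane arrangement by their points nearest to a generic point appears in \cite{Kab,LP}, and is akin to describing a classifier by its support vectors. Averaging over sign changes is Wendel's device \cite{Wendel}. Our proof combines these three ideas, but it quotes no result from these papers.

\medskip
\noindent\textbf{Our contributions:} \textbf{\emph{(i)}} A single injection (Lemma~\ref{lem:count}) takes the place of the min--max formulation, the Gaussian comparison, the solution of the random dual, and the concentration step. It yields an explicit bound for all $m$ and $n$ (Theorem~\ref{thm:finite}). \textbf{\emph{(ii)}} One-variable calculus then gives the main theorem of \cite{S1} for every odd $d$ (Theorem~\ref{thm:main}), including the strict inequality $c(d)<\hat c(d)$ for $d\ge3$. \textbf{\emph{(iii)}} The only properties of the data that we use are general position and sign symmetry.

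\begin{table}[h]
\centering
\caption{Upper bounds on $c(d)$. For $d=3,5,7$ the first row is $\beta(t)$ from \eqref{eq:beta} at $t=0.19,\,0.12,\,0.09$, rounded up. The other rows are as tabulated in \cite{S2}. The proofs do not use this table.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline\hline
Reference (method) & $d=1$ & $d=3$ & $d=5$ & $d=7$\\
\hline
this paper (counting) & 2 & 3.94 & 4.54 & 4.92\\
\cite{S1} (RDT), the value $\hat c(d)$ & 2 & 4.02 & 5.77 & 7.31\\
\cite{S2} (partially lifted RDT) & 2 & 3.43 & 4.03 & 4.39\\
\cite{MD} (counting) & 2 & 5.42 & 6.43 & 7.05\\
\hline\hline
\end{tabular}
\end{table}

\section{Technical analysis}

The votes of the hidden units on the $m$ patterns form an $m\times d$ table. The winning tables are
\[
 \cM=\big\{a\in\{\pm1\}^{m\times d}:\ \text{every row of $a$ has at least $k$ entries equal to $1$}\big\}.
\]
We bound the probability that some weight vector produces one of them.

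\subsection{Upper-bounding capacity via minimum norm solutions}

\begin{tcolorbox}[title=Summary of the argument]
\begin{tabular}{ll}
1) \emph{Characterizing memorization algebraically} & 2) \emph{Counting minimum norm solutions}\\
3) \emph{Handling the constants} & 4) \emph{Checking strictness}
\end{tabular}
\end{tcolorbox}

\noindent\underline{1) \textbf{\emph{Characterizing memorization algebraically:}}} We first remove vanishing inner products.

\begin{lemma}[Strict inequalities]\label{lem:strict}
Almost surely, if $X$ is memorizable, then there are $a\in\cM$ and $z\in\R^n$ with $a_{ij}\ip{u_{ij}}{z}>0$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $z$ memorize $X$. For each $i$, at least $k$ of the numbers $\ip{u_{ij}}{z}$ are nonnegative. Almost surely, any $\delta$ or fewer of the $u_{ij}$ from one block are linearly independent. As no block of $z$ vanishes, each block has fewer than $\delta$ vectors $u_{ij}$ orthogonal to $z$. So the $u_{ij}$ orthogonal to $z$ are linearly independent, and some $w$ has inner product $1$ with each of them. Replace $z$ by $z+\eta w$ with $\eta>0$ small.
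\end{proof}

\noindent\underline{2) \textbf{\emph{Counting minimum norm solutions:}}} The next lemma is the heart of the proof, and it involves no randomness. Let $a\in\cA\subseteq\{\pm1\}^N$. A coordinate $e$ is \emph{pivotal} for $a$ if changing the sign of $a_e$ takes $a$ out of $\cA$. Write $\piv(a)$ for the set of pivotal coordinates.

\begin{lemma}[Counting by pivotal coordinates]\label{lem:count}
Let $u_1,\dots,u_N\in\R^n$ and $\cA\subseteq\{\pm1\}^N$. Call $\epsilon\in\{\pm1\}^N$ \emph{good} if there are $a\in\cA$ and $z\in\R^n$ with $a_e\ip{\epsilon_eu_e}{z}>0$ for all $e$. Then the number of good $\epsilon$ is at most the number of pairs $(a,Z)$ with
\[
 a\in\cA,\qquad Z\subseteq\piv(a),\qquad |Z|\le n .
\]
\end{lemma}

\begin{proof}
Fix thresholds $b\in\R^N$ such that, for every nonempty $Z\subseteq\{1,\dots,N\}$:
\begin{itemize}
\item[(a)] if $(u_e)_{e\in Z}$ is linearly dependent, the equations $\ip{u_e}{z}=b_e$, $e\in Z$, have no common solution;
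\item[(b)] if $(u_e)_{e\in Z}$ is linearly independent with Gram matrix $\Gamma_Z$, no entry of $\Gamma_Z^{-1}b_Z$ is zero.
\end{itemize}
Such $b$ exist, since only finitely many proper subspaces are excluded. For $\tau\in\{\pm1\}^N$ define the cell
\[
 P_\tau=\big\{z\in\R^n:\ \tau_e(\ip{u_e}{z}-b_e)\ge0\ \text{ for all }e\big\}.
\]
If $P_\tau$ is nonempty, let $z_\tau$ be its unique point of smallest norm, and let $Z_\tau=\{e:\ip{u_e}{z_\tau}=b_e\}$. By (a), the $u_e$ with $e\in Z_\tau$ are linearly independent, so $|Z_\tau|\le n$.

\emph{The set $Z=Z_\tau$ determines $\tau$.} By the Lagrange multiplier rule,
\[
 z_\tau=\sum_{e\in Z}\lambda_eu_e\qquad\text{with}\qquad\tau_e\lambda_e\ge0 .
\]
(Minimality gives $\ip{z_\tau}{w}\ge0$ whenever $\tau_e\ip{u_e}{w}\ge0$ for all $e\in Z$. Take $w$ orthogonal to all of these $u_e$, and then to all but one.) The equations defining $Z$ say that $\lambda=\Gamma_Z^{-1}b_Z$. Hence $Z$ determines $\lambda$ and $z_\tau$. By (b), $\tau_e=\sign\lambda_e$ for $e\in Z$. For $e\notin Z$ we have $\tau_e=\sign(\ip{u_e}{z_\tau}-b_e)$.

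\emph{The injection.} Let $\epsilon$ be good, and write $\epsilon a$ for the coordinatewise product. If $a,z$ show that $\epsilon$ is good, then a large multiple of $z$ lies in $P_{\epsilon a}$. Among all $a\in\cA$ with $P_{\epsilon a}\neq\emptyset$, choose one that minimizes $\|z_{\epsilon a}\|$, and put $Z=Z_{\epsilon a}$.

Suppose that some $e\in Z$ is not pivotal, so that flipping $a_e$ gives $a'\in\cA$. Constraint $e$ is tight at $z_{\epsilon a}$, so this point also lies in $P_{\epsilon a'}$. By the choice of $a$, it is the point of smallest norm there. Then $Z_{\epsilon a'}=Z_{\epsilon a}$ although $\epsilon a'\ne\epsilon a$, a contradiction. Thus $Z\subseteq\piv(a)$. Finally, $Z$ determines $\epsilon a$, so the pair $(a,Z)$ determines $\epsilon$.
\end{proof}

For majority votes this count factorizes over the patterns. Put
\[
 p_k=2^{-d}\binom dk,\qquad \psi(t)=\frac12+p_k\big((1+t)^k-1\big).
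\]

\begin{theorem}[Probability of memorization]\label{thm:finite}
For all $m$ and $n$ and all $0<t<1$,
\[
 \PP(X\text{ is memorizable})\le t^{-n}\,\psi(t)^m .
\]
\end{theorem}

\begin{proof}
Let $\epsilon$ be uniform on $\{\pm1\}^{m\times d}$ and independent of $X$. The families $(\epsilon_{ij}u_{ij})$ and $(u_{ij})$ have the same law. By Lemma~\ref{lem:strict}, it suffices to bound the probability that $\epsilon$ is good for $(u_{ij})$ and $\cA=\cM$. Given $X$, Lemma~\ref{lem:count} bounds it by
\[
 2^{-md}\sum_{a\in\cM}\ \sum_{Z\subseteq\piv(a)}t^{|Z|-n}
 =t^{-n}\,2^{-md}\sum_{a\in\cM}(1+t)^{|\piv(a)|}.
\]
There are $2^{d-1}$ choices for each row of $a$. The $\binom dk$ rows with exactly $k$ ones have $k$ pivotal entries, and the others have none. So the last sum equals $(2^d\psi(t))^m$.
\end{proof}

When $\psi(t)<1$, the theorem reads
\begin{equation}\label{eq:beta}
 \PP(C_n\ge m)\le\psi(t)^{\,m-\beta(t)n},\qquad\text{where}\quad\beta(t)=\frac{\ln t}{\ln\psi(t)} .
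\end{equation}
Memorization is therefore exponentially unlikely if $\lim m/n>\beta(t)$, and the Borel--Cantelli lemma gives $c(d)\le\beta(t)$ almost surely.

\medskip
\noindent\underline{3) \textbf{\emph{Handling the constants:}}} It remains to compare two explicit numbers, $\beta(t)$ and $\hat c(d)$. For $d\ge3$ we separate them by $L_k=3/(2p_k)$. Note that
\[
 L_2=4,\qquad L_3=4.8,\qquad L_{k+1}=L_k+\frac{L_k}{2k+1}.
\]

\begin{lemma}[Choice of $t$]\label{lem:t}
If $d\ge3$, some $t\in(0,1)$ satisfies $\psi(t)^{L_k}<t$. Equivalently, $\psi(t)<1$ and $\beta(t)<L_k$.
\end{lemma}

\begin{proof}
For $d=3$ take $t=1/5$. Then $\psi(t)=0.665<2/3$, and $(2/3)^4=16/81<1/5$.

For $d\ge5$ take $t=2/(7k)$. Since $(1+t)^k<e^{2/7}<4/3$ and $p_k\le5/16$, we get $\psi(t)<29/48<e^{-1/2}$. So it suffices that $L_k>2\ln(7k/2)$. This holds at $k=3$, where the right side is $4.70\ldots$ It persists by induction, because $L_{k+1}-L_k\ge4.8/(2k+1)>2/k>2\ln(1+1/k)$ for $k\ge3$.
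\end{proof}

We can now prove the main theorem of \cite{S1}. Let $F(x)=\erf(x/\sqrt2)$ and $f(x)=\sqrt{2/\pi}\,e^{-x^2/2}$, for $x\ge0$, be the distribution function and density of the magnitude of a standard normal. Put
\[
 S(x)=\int_0^xs^2f(s)\,ds=F(x)-xf(x).
\]
In \cite{S1}, $S$ and $F$ are called $\varphi_3$ and $\varphi_4$.

\begin{theorem}[Memory capacity upper bound; general $d$]\label{thm:main}
Let $d$ be odd and let $\hat c(d)$ be given by \eqref{eq:chat}. For $1\le l\le k$,
\begin{equation}\label{eq:phi}
 \varphi_1(l;d)=l\binom{r+l}{l}\int_0^\infty\big((l-1)SF^{l-2}+x^2F^{l-1}\big)(1-F)^rf\,dx .
\end{equation}
Moreover,
\[
 \boxed{\ \lim_{n\to\infty}\frac mn>\hat c(d)\quad\Longrightarrow\quad\PP(X\text{ is not memorizable})\to1\ }
\]
and the convergence is exponentially fast in $n$. Almost surely $c(d)\le\hat c(d)$, with strict inequality if $d\ge3$.
\end{theorem}

\begin{proof}
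\underline{\textbf{(i) Computing $\varphi_1(l;d)$:}} The $l$-th smallest of $r+l$ independent magnitudes has density $l\binom{r+l}{l}F^{l-1}(1-F)^rf$. Given that it equals $x$, the squares of the $l-1$ smaller ones have expected sum $(l-1)S(x)/F(x)$. Adding $x^2$ and integrating gives \eqref{eq:phi}.

\smallskip
\noindent\underline{\textbf{(ii) Showing that $\hat c(d)>L_k$ for $d\ge3$:}} The integrand in \eqref{eq:phi} is $(SF^{l-1})'(1-F)^r$, and
\[
 \binom d{k-l}\,l\binom{r+l}{l}=\frac{d!}{(k-l)!\,(l-1)!\,r!}=k\binom dk\binom r{l-1}.
\]
Sum over $l$ by the binomial theorem, integrate by parts, and substitute $v=F(x)$. The boundary terms vanish because $S(0)=0$ and $r\ge1$, so
\begin{equation}\label{eq:one}
 \frac1{\hat c(d)}=kp_k\int_0^\infty\big(S(1+F)^r\big)'(1-F)^r\,dx
 =krp_k\int_0^1h(v)\,(1-v^2)^{r-1}\,v^3\,dv ,
\end{equation}
where
\[
 h(v)=(1+v)\,\frac{S(F^{-1}(v))}{v^3}=(1+v)\int_0^1\Big(\frac{F^{-1}(sv)}{v}\Big)^2ds .
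\]
Since $F^{-1}$ is convex and vanishes at $0$, the function $h$ is increasing. The function $g(v)=(1-v^2)^{r-1}$ is nonincreasing. Let $V,V'$ be independent with density $4v^3$ on $(0,1)$. Taking expectations in $(h(V)-h(V'))(g(V)-g(V'))\le0$ gives Chebyshev's inequality $\E[h(V)g(V)]\le\E h(V)\,\E g(V)$. As $\E g(V)=2/(kr)$, it follows from \eqref{eq:one} that
\[
 \frac1{\hat c(d)}\le2p_k\int_0^1h(v)v^3\,dv=2p_k\int_0^\infty(F-xf)(1+F)f\,dx .
\]
By one more integration by parts, the last integral equals
\[
 \frac56-\frac1\pi\int_0^\infty2xe^{-x^2}(1+F)\,dx
 =\frac56-\frac1\pi\Big(1+\int_0^\infty e^{-x^2}f\,dx\Big)
 =\frac56-\frac{1+1/\sqrt3}{\pi}.
\]
This is less than $1/3$, because $\pi<2+2/\sqrt3=3.154\ldots$ Hence $\hat c(d)>3/(2p_k)=L_k$.

\smallskip
\noindent\underline{\textbf{(iii) Bounding the capacity:}} For $d\ge3$, Lemma~\ref{lem:t} and part (ii) give a $t$ with $\psi(t)<1$ and $\beta(t)<L_k<\hat c(d)$. For $d=1$ we have $\psi(t)=(1+t)/2<1$, and $\beta(t)\to2=\hat c(1)$ as $t\uparrow1$. In both cases the remaining claims follow from \eqref{eq:beta}.
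\end{proof}

\noindent\underline{4) \textbf{\emph{Checking strictness:}}} In \cite{S1} the inequality between $c(d)$ and $\hat c(d)$ is written as strict for all odd $d$. At $d=1$ it must be read as a weak inequality, since both sides equal $2$. Theorem~\ref{thm:main} proves strictness in every other case. For example, $c(3)<4<\hat c(3)$.

\section{Conclusion}

The replica symmetric upper bound for the TCM follows from one observation: at a solution of smallest norm, only deciding votes can be tight. The count that results is already stronger than the bound to be proved, and Gaussian integrals enter only because $\hat c(d)$ is defined through them.

The data were used only through general position (Lemma~\ref{lem:strict}) and invariance under sign changes of the individual $u_{ij}$ (Theorem~\ref{thm:finite}). Both theorems therefore hold unchanged when the entries of $X$ are independent with symmetric densities, without any moment assumption. We do not know whether a finer count can reach the lifted bounds of \cite{S2}.

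\end{document}
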